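# Exact Passive-Aggressive Algorithms for Bandit Multiclass Classification of Symmetric Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Under bandit feedback, a wrong guess leaves the true label unknown. The exact passive-aggressive algorithms of Arora and Manwani (2020) respond with constraints that involve no label at all, and they rely on random exploration to supply the labels. This paper asks whether the update on a wrong guess can be as useful as the label itself. We show that it can when the data are symmetric, because the errors of two mirror-image updates cancel. We propose three algorithms, called MPA-3, MPA-K and MPA-E. For three classes with margin $\gamma$ and instances symmetric about the origin, MPA-3 never explores and makes at most $8/\gamma^2$ expected mistakes. The best horizon-free bound previously available for an efficient algorithm was quasi-polynomial in $1/\gamma$. For any number of classes, each symmetric about a known center, MPA-K never explores and makes $O(1/\gamma^2)$ mistakes if the centers are well conditioned. Both bounds are optimal up to constants, even against learners that see every label, and both extend to non-separable data. MPA-E estimates the centers and retains a polynomial, horizon-free bound.

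## 1. Introduction

Online multiclass classifiers are used to route messages, tag documents and recommend items. In many of these systems nobody supplies the correct class. A user accepts or ignores a suggestion, and the learner sees only this response. This is the *bandit feedback* setting (Kakade et al., 2008).

The protocol is as follows. At trial $t$, the learner sees an instance $x^t$ and guesses a label $\hat y^t\in[K]$. It is then told whether $\hat y^t$ equals the true label $y^t$. We say that the guess is *confirmed* or *rejected*. Performance is measured by the number of mistakes $M_T=\sum_{t\le T}\mathbb I[\hat y^t\ne y^t]$.

Arora and Manwani (2020) proposed EPABF, which updates a linear classifier by exactly solving a quadratic program with one constraint per class. Its treatment of rejections is unusual. It requires *every* class score to fall below a common level, including the score of the unknown true class. As Section 3 explains, no fixed classifier satisfies both these constraints and those imposed on a confirmation. EPABF also explores at a fixed rate, so it never stops making mistakes.

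This raises a question. **Can an exact update on a rejection, made without knowing the label, replace exploration?** On a single example, such an update may move the classifier in the wrong direction. We show that symmetry of the data makes it move in the right direction on average. We need no density, concentration or independence of features. An adversary may even choose the examples, provided that a fair coin decides between each example and its mirror image.

The paper makes the following contributions.

1. We exactly solve the non-convex problem that a rejection defines. On three-class data symmetric about the origin, the resulting algorithm makes at most $8/\gamma^2$ expected mistakes. This is four times the full information Perceptron bound.
2. For any $K$, we replace the common level of EPABF by a level computed from the class centers. On symmetric classes, this gives the full information bound up to a conditioning factor. The extra factor $K$ that bandit feedback costs on general data disappears.
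3. For unknown centers, we obtain a polynomial mistake bound with a finite expected amount of exploration.
4. We prove matching lower bounds for the first two results. We also show that learners which discard rejected examples make $\Omega(\sqrt T)$ mistakes on symmetric classes, and that four classes symmetric about the origin are as hard as three unrestricted classes.

## 2. Related Work

### Learning Under Full Information

The multiclass Perceptron makes at most $2/\gamma^2$ mistakes on separable data in the unit ball (Crammer and Singer, 2003). Crammer et al. (2006) introduced passive-aggressive (PA) updates. Matsushima et al. (2010) solved the multiclass PA problems exactly using support classes.

Baum (1990) used symmetry about the origin to learn an intersection of two homogeneous halfspaces. Goel et al. (2018) used it to analyze a Perceptron-like rule for convolutional networks. These methods observe the labels. We also use two classical ideas. The label-dependent part of a linear update can be expressed through class means (Quadrianto et al., 2009), and mirrored samples cancel each other's errors (Hammersley and Morton, 1956).

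### Learning Under Bandit Feedback

Banditron (Kakade et al., 2008), SOBA (Beygelzimer et al., 2017), OBAMA (Foster et al., 2018) and Gaptron (van der Hoeven, 2020) have guarantees of order at least $\sqrt T$ on separable data. Daniely and Helbertal (2013) showed that the optimal bound is $\tilde\Theta(K/\gamma^2)$, using an inefficient algorithm.

Beygelzimer et al. (2019) obtained $O(K/\gamma^2)$ efficiently when one hyperplane separates each class from all the others. For ordinary multiclass separability, which is our setting, their kernel algorithm makes
$$\min\Big\{2^{\tilde O(K\log^2(1/\gamma))},\;2^{\tilde O(\sqrt{1/\gamma}\log K)}\Big\}\tag{1}$$
mistakes. Fakcharoenphol and Prompak (2019) adapted this approach to grouped classes. We know of no better horizon-free bound for an efficient algorithm on symmetric data, even for $K=3$.

The closest algorithm is that of Kaneko et al. (2019). It is deterministic, and it combines support class updates on confirmations with a complementary-label update on rejections. The loss that MPA-3 uses on a rejection is the partial-label hinge loss (Nguyen and Caruana, 2008; Bhattacharjee and Manwani, 2020), with all remaining labels as candidates. Our contribution there is the mistake bound. Bastani et al. (2021) showed that greedy contextual bandit algorithms can succeed on diverse contexts. They assume a (generalized) linear model for each arm's reward, which an argmax label does not provide.

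## 3. Exact Passive-Aggressive Learning With and Without the Label

A classifier is a matrix $W$ with rows $w_1,\dots,w_K\in\mathbb R^d$, and $\|W\|$ is its Frobenius norm. All instances satisfy $\|x\|\le1$. The hinge loss is
$$h(W;x,y)=\max_{r\in[K]}\big(w_r\cdot x+\mathbb I[r\neq y]\big)-w_y\cdot x .$$
We write $L_T(U)=\sum_{t\le T}h(U;x^t,y^t)$. A fixed matrix $U$ *separates* the data if all these losses vanish almost surely. The margin is then $\gamma=1/\|U\|$.

When the label is known, the exact PA-I update with aggressiveness $C$ is
$$W^{t+1}=\arg\min_W\ \tfrac12\|W-W^t\|^2+C\,h(W;x,y).\tag{2}$$

EPABF samples its guess $\tilde y$ from an exploration distribution $P$ and sets $a_t=\mathbb I[\tilde y=y]/P(\tilde y)$. It then imposes
$$a_t\,w_{\tilde y}\cdot x-w_r\cdot x\ge1\qquad\text{for all }r\in[K].\tag{3}$$
The first term is an unbiased estimate of the true score $w_y\cdot x$. On a rejection it is zero, so (3) requires $w_y\cdot x\le-1$. On a confirmation, the constraint with $r=y$ requires $w_y\cdot x>0$. Both outcomes have positive probability on every example. Hence separability does not make the comparator's loss vanish in the EPABF bounds.

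## 4. Proposed Approach: Mirror Passive-Aggressive Learning

At each trial, an adversary who knows the past chooses a *pair* of labeled examples. A fresh fair coin selects the one that is presented. The learner receives neither the other example nor any feedback about it. We consider two kinds of pairs.

- In a **sign-symmetric** stream, each pair is $(x,y),(-x,y')$, with $x\ne0$ and arbitrary labels $y,y'$.
- In a **class-symmetric** stream, each pair is $(x,y),(2\mu_y-x,y)$. Here $\mu_1,\dots,\mu_K$ are fixed centers in the unit ball.

The first model includes i.i.d. data from any distribution on nonzero instances that is invariant under $x\mapsto -x$. The second includes i.i.d. data in which each class is centrally symmetric. The classes may be discrete, may overlap, and may have different shapes.

### 4.1. MPA-3 Updates

Let $K=3$ and $0<C<1/2$. Rank the classes as $a,b,c$ in decreasing order of $w^t_r\cdot x$. Break ties by increasing index if the first nonzero coordinate of $x$ is positive, and by decreasing index otherwise. The ranking at $-x$ is then always $c,b,a$.

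The algorithm guesses $a$. A rejection says that some other class should beat $a$, so we solve
$$\min_W\ \tfrac12\|W-W^t\|^2+C\Big[1+w_a\cdot x-\max_{r\ne a}w_r\cdot x\Big]_+ .\tag{4}$$
This non-convex problem is the minimum over $r\neq a$ of binary PA-I problems. Problem $r$ has current loss $\ell_r=1+(w_a^t-w_r^t)\cdot x\ge1$. Its step size is $\min\{C,\ell_r/(2\|x\|^2)\}=C$, and its optimal value is $C\ell_r-C^2\|x\|^2$. This value is smallest for the runner-up $b$.

> **Algorithm 1: MPA-3.** Start with $W^1=0$. At each trial:
> 1. Receive $x$, rank the classes as $a,b,c$, and guess $a$.
> 2. If the guess is confirmed, apply (2) to $(x,a)$.
> 3. If it is rejected, set $w_b\leftarrow w_b+Cx$ and $w_a\leftarrow w_a-Cx$.

Step 3 can promote the wrong class. The table shows why it is nevertheless correct on average when $U$ separates the data.

| Order of the scores $u_r\cdot x$ | Guess $a$ at $x$ | Guess $c$ at $-x$ | Sum of the rejection steps, seen at $x$ |
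|---|---|---|---|
| $a,b,c$ | confirmed | confirmed | zero |
| $b,a,c$ | rejected | confirmed | raises $b$, lowers $a$ |
| $a,c,b$ | confirmed | rejected | raises $c$, lowers $b$ |
| any order with $c$ above $a$ | rejected | rejected | raises $c$, lowers $a$ |

In the last row the position of $b$ is unknown, and the two changes to $w_b$ cancel.

### 4.2. MPA-K Updates

Now let $K\ge2$ be arbitrary, and let the stream be class-symmetric with known centers. Their conditioning is
$$\sigma=\min\Big\{\Big\|\sum_r\alpha_r\mu_r\Big\|:\ \|\alpha\|=1,\ \sum_r\alpha_r=0\Big\}.$$
Assume that $\sigma>0$, which means that the centers are affinely independent. Let $\bar\mu$ be their average. Let $H$ be the matrix with columns $\mu_r-\bar\mu$, and let $H^+$ be its pseudoinverse. Define
$$\lambda(x)=\tfrac1K\mathbf 1+H^+(x-\bar\mu),\qquad \theta_W(x)=\sum_r\lambda_r(x)\,w_r\cdot\mu_r .$$
The kernel of $H$ is spanned by $\mathbf 1$, so $\lambda(\mu_r)=e_r$. Since $\theta_W$ is affine in $x$, for $x'=2\mu_y-x$ we obtain
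$$\theta_W(x)+\theta_W(x')=2\,w_y\cdot\mu_y=w_y\cdot x+w_y\cdot x'.\tag{5}$$
Thus $\theta_W(x)$ is an unbiased estimate of the true score, and it requires no exploration.

We use this estimate in place of the first term of (3). Put $\rho_r=1$ if the feedback rules out label $r$, and $\rho_r=0$ otherwise. The update solves
$$\min_{W,\ \xi\in\mathbb R}\ \tfrac12\|W-W^t\|^2+C\xi\quad\text{s.t.}\quad\theta_W(x)-w_r\cdot x\ge\rho_r-\xi\quad\text{for all } r\in[K].\tag{6}$$
Two choices preserve the cancellation in (5). The slack may be negative, so the estimate is never clipped. Also, the algorithm is aggressive on both members of a pair or on neither.

> **Algorithm 2: MPA-K.** Start with $W^1=0$. At each trial:
> 1. Receive $x$ and guess $\hat y=\arg\max_r w_r\cdot x$, breaking ties by index.
> 2. If the guess is confirmed and the same rule assigns label $\hat y$ to $2\mu_{\hat y}-x$, leave $W$ unchanged.
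> 3. Otherwise apply (6).

**Determining the support class set.** After completing the square, (2) and (6) both take the form
$$\min_W\ \tfrac12\|W-V\|^2+C\max_r(w_r\cdot x+\rho_r).\tag{7}$$
For (2), take $v_r=w_r^t+C\,\mathbb I[r=y]\,x$ and $\rho_r=\mathbb I[r\ne y]$. For (6), take $v_r=w_r^t+C\lambda_r(x)\mu_r$. If $x=0$, the solution is $V$. Otherwise the usual sorting rule applies (compare Matsushima et al., 2010).

**Lemma 1.** *Let $g_r=v_r\cdot x+\rho_r$, and define*
$$S=\Big\{r:\sum_j[g_j-g_r]_+<C\|x\|^2\Big\},\qquad \nu=\frac{\sum_{r\in S}g_r-C\|x\|^2}{|S|}.$$
*The solution of (7) is $w_r=v_r-[g_r-\nu]_+\,x/\|x\|^2$.*

Once $H^+$ has been computed, a trial takes $O(Kd+K\log K)$ time. All proofs are in the appendix.

### 4.3. MPA-E Updates

With estimated centers, the algorithm cannot always tell whether a mirror image is misclassified. MPA-E therefore takes a large step whenever the estimated mirror image has a small margin, and a small step on a rejection. Given parameters $D\ge G\ge2$, set
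$$\delta=\frac1{6GD},\qquad C=\frac1{128\,GD},\qquad n=\Big\lceil\big(1+\sqrt{2\ln 4K}\big)^2/\delta^2\Big\rceil .$$

> **Algorithm 3: MPA-E.**
> 1. Guess uniformly at random until every class has $n$ confirmations. Let $\hat\mu_r$ be the mean of the first $n$ confirmed instances of class $r$. Build $\hat\theta$ from these centers and set $W=0$.
> 2. At each later trial, guess greedily as in Algorithm 2, and update as follows.
>    - On a rejection, apply (6) with $\hat\theta$.
>    - On a confirmation of $(x,y)$, let $\tilde x=2\hat\mu_y-x$. If $h(W;\tilde x,y)\ge3/4$, apply (2) to $(\tilde x,y)$ with aggressiveness $1/8$.
>    - Project $W$ onto the ball $\|W\|\le D$.
> 3. If step 2 accumulates more than $512\,GD^3$ mistakes, start afresh from step 1.

## 5. Mistake Bound Analysis

The following bounds hold for every horizon $T$ and every dimension $d$.

**Theorem 2 (Mistake Bound of MPA-3).** *On any sign-symmetric stream with three classes, and for every fixed $U$,*
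$$\mathbb E M_T\le\frac{\|U\|^2/C+4\,\mathbb E L_T(U)}{1-2C}.$$

In the separable case, $C=1/4$ gives $\mathbb E M_T\le8/\gamma^2$. One random sign per example thus reduces the quasi-polynomial bound (1) to the full information order.

**Theorem 3 (Mistake Bound of MPA-K).** *Let $G=2+2/\sigma$ and $C=\varepsilon/G^2$, where $0<\varepsilon<1$. On any class-symmetric stream, and for every fixed $U$,*
$$\mathbb E M_T\le\frac1{1-\varepsilon}\Big(\mathbb E L_T(U)+\frac{G^2\|U\|^2}{2\varepsilon}\Big).$$

In the separable case, $\varepsilon=1/2$ gives $\mathbb E M_T\le 2G^2/\gamma^2$. On non-separable data, the coefficient of the hinge loss can be arbitrarily close to one, and the additive term still does not depend on $T$. For fixed $K$, a polynomial bound holds without any condition on the centers.

**Corollary 4.** *Suppose that a class-symmetric stream has arbitrary known centers and is separated by some $U$ with $\|U\|\le D$, where $D$ is a known integer. A deterministic variant of MPA-K makes at most $2(8D+1)^K(16D^2+1)$ expected mistakes.*

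**Theorem 5 (Mistake Bound of MPA-E).** *Let the examples be i.i.d. and separated by $U$. Suppose that every class has probability at least $\pi$ and is symmetric about an unknown center, and that the centers have conditioning $\sigma>0$. If $G\ge2+4/\sigma$ and $D\ge\max\{\|U\|,G\}$, then*
$$\mathbb E M_T=O\Big(GD^3+\frac{G^2D^2K\log K}{\pi}\Big).$$

For constant $\sigma$, taking $G=O(1)$ and $D=O(1/\gamma)$ gives $O\big(\gamma^{-3}+K\log K/(\pi\gamma^2)\big)$.

## 6. Lower Bounds

The first result shows that Theorem 2 is optimal up to a constant in the separable case. The same holds for Theorem 3 with constant $\sigma$.

**Theorem 6 (Optimality).** *Consider any learner, even one that is told every label after guessing.*

*(a) For each $n\ge1$, some sign-symmetric three-class stream, separated with $\|U\|^2=2n$, forces $\|U\|^2/4$ expected mistakes.*

*(b) For each $n\ge K\ge 2$, some class-symmetric stream with known centers and $\sigma=1/4$, separated with $\|U\|^2=16(K+n)$, forces $\|U\|^2/128$ expected mistakes.*

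Following Beygelzimer et al. (2019), call a learner *ignorant* if the distribution of its guess depends only on $t$, $x^t$ and the list of previously confirmed examples. They observe that SOBA and OBAMA are ignorant, and they prove a $\sqrt T$ lower bound on unrestricted streams. We show that symmetric classes do not help such learners. The updates on rejections are therefore essential.

**Theorem 7 (Rejections Are Needed).** *For every ignorant learner and every $T\ge2500$, there is an i.i.d. stream on which $\mathbb E M_T\ge\sqrt T/32$. The stream has three equally likely symmetric classes, known centers with $\sigma^2=1/6$, and a separator with $\|U\|^2=72$.*

MPA-K and MPA-E make $O(1)$ expected mistakes on these streams. Finally, extending Theorem 2 to four classes would solve the unrestricted three-class problem.

**Theorem 8 (Beyond Three Classes).** *Suppose that a learner makes at most $F(\|U\|)$ expected mistakes on all separable sign-symmetric streams with $K+1$ classes, where $F$ is nondecreasing. Then some learner makes at most $F(2\|U\|+2)$ expected mistakes on all separable streams with $K$ classes. It calls the first learner twice per trial on average.*

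## 7. Conclusion

We showed that, on symmetric data, an exact update on a rejected guess can do the work of a label. MPA-3 and MPA-K attain the full information order of mistakes without exploration, and MPA-E needs only finite exploration when the centers are unknown. The results are theoretical and rely on symmetry, so they do not improve (1) on unrestricted streams. We do not know whether the dependence on $\sigma$, or the term $\gamma^{-3}$ for unknown centers, is necessary.

## Appendix: Proofs

### A.1. Proof of Lemma 1

The function $\phi(s)=\sum_j[g_j-s]_+$ is continuous, and it is strictly decreasing where it is positive. Let $\nu^*$ solve $\phi(\nu^*)=C\|x\|^2$. Then $g_r>\nu^*$ exactly when $r\in S$, and hence $\nu^*=\nu$.

At the proposed solution, $w_r\cdot x+\rho_r=\min\{g_r,\nu\}$. The numbers $p_r=[g_r-\nu]_+/(C\|x\|^2)$ sum to one and are positive only on classes that attain the maximum. The matrix with rows $p_rx$ is therefore a subgradient of the maximum in (7). The identity $w_r-v_r+Cp_rx=0$ proves optimality. ∎

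### A.2. Two Common Steps

For a step from $W$ to $W^+$, define the *progress* as $\Delta=\frac12\|W-U\|^2-\frac12\|W^+-U\|^2$. A further projection onto a closed convex set containing $U$ cannot decrease it.

**One update.** We use the standard proximal inequality. Let $f$ be convex and $G$-Lipschitz, and let $W^+$ minimize $\frac12\|\cdot-W\|^2+Cf$. Strong convexity gives
$$\Delta\ge C\big(f(W^+)-f(U)\big)+\tfrac12\|W^+-W\|^2.\tag{8}$$
Substituting $f(W^+)\ge f(W)-G\|W^+-W\|$ and minimizing over $\|W^+-W\|$ gives
$$\Delta\ge C\big(f(W)-f(U)\big)-\tfrac12C^2G^2.\tag{9}$$

**One pair.** Fix the past and the adversary's pair. Let $\Delta,\Delta'$ be the progress that would result from presenting each member. Let $h,h'$ be the hinge losses of $U$ on the two members. Let $m\in\{0,1,2\}$ count the members that the current classifier gets wrong. Suppose that, for constants $\alpha>0$ and $\kappa\ge0$, we always have
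$$\Delta+\Delta'\ge\alpha m-\kappa(h+h').\tag{10}$$
Dividing by two turns each term into an expectation over the coin. Summing over the trials and telescoping yields
$$\alpha\,\mathbb EM_T\le\tfrac12\|W^1-U\|^2+\kappa\,\mathbb EL_T(U).\tag{11}$$

### A.3. Proof of Theorem 2

Let the pair be $(x,y),(-x,y')$, with ranking $a,b,c$ at $x$. Put $z_r=u_r\cdot x$. By the definition of the hinge loss,
$$z_y-z_r\ge1-h\quad(r\ne y),\qquad z_r-z_{y'}\ge1-h'\quad(r\ne y').\tag{12}$$

By (8), a confirmation at $x$ gives $\Delta\ge-Ch$, and a confirmation at $-x$ gives $\Delta'\ge-Ch'$. For a rejection at $x$, expanding the square gives
$$\Delta=C(z_b-z_a)+C(w_a-w_b)\cdot x-C^2\|x\|^2\ge C(z_b-z_a)-C^2 .$$
At $-x$ the guess is $c$ and the runner-up is $b$. A rejection there likewise gives $\Delta'\ge C(z_c-z_b)-C^2$.

*Case $m=0$.* Here $\Delta+\Delta'\ge-C(h+h')$.

*Case $m=1$.* Exchanging $x$ and $-x$ if necessary, assume that $y\ne a$ and $y'=c$. If $y=b$, then $z_b-z_a\ge1-h$. If $y=c$, then (12) gives
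$$z_b-z_a=(z_b-z_c)+(z_c-z_a)\ge2-h-h'.$$
In both cases $\Delta+\Delta'\ge C-C^2-2C(h+h')$.

*Case $m=2$.* Here $y\ne a$ and $y'\ne c$. The terms in $z_b$ cancel, so
$$\Delta+\Delta'\ge C(z_c-z_a)-2C^2.$$
If $y=c$ or $y'=a$, then (12) gives $z_c-z_a\ge1-h-h'$. Otherwise $y=y'=b$, and $z_c-z_a=(z_c-z_b)+(z_b-z_a)\ge2-h-h'$. Hence $\Delta+\Delta'\ge C-2C^2-C(h+h')$.

In every case, (10) holds with $\alpha=C/2-C^2$ and $\kappa=2C$. The theorem follows from (11). ∎

### A.4. Proof of Theorem 3

Let the pair be $(x,y),(x',y)$. Eliminating $\xi$ shows that (6) is the proximal step for the convex function
$$f(V)=\max_r(v_r\cdot x+\rho_r)-\theta_V(x).$$
Let $f'$ be the corresponding function for $x'$.

Since $H^+$ has operator norm $1/\sigma$, we have $\|\lambda(x)\|\le1+2/\sigma$. By Cauchy–Schwarz, $|\theta_V(x)|\le\|\lambda(x)\|\,\|V\|$. So $f$ and $f'$ are $G$-Lipschitz.

The guess maximizes the score, a rejected guess has $\rho_{\hat y}=1$, and $0\le\rho_r\le\mathbb I[r\ne y]$. Therefore
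$$\begin{aligned}\max_r(w_r\cdot x+\rho_r)&\ge w_y\cdot x+\mathbb I[\hat y\ne y],\\ \max_r(u_r\cdot x+\rho_r)&\le u_y\cdot x+h,\end{aligned}\tag{13}$$
and the analogous inequalities hold at $x'$. Adding them and using (5) gives
$$f(W)+f'(W)\ge m,\qquad f(U)+f'(U)\le h+h'.$$

If $m=0$, neither member causes an update, so $\Delta+\Delta'=0$. If $m\ge1$, each member causes an update, either because it is rejected or because its mirror image is misclassified. Then (9) gives
$$\Delta+\Delta'\ge C(m-h-h')-C^2G^2\ge C(1-\varepsilon)m-C(h+h').$$
Apply (11) with $\alpha=C(1-\varepsilon)$ and $\kappa=C$. ∎

### A.5. Proof of Corollary 4

Consider the $(8D+1)^K$ vectors $\vartheta$ whose entries are multiples of $1/4$ in $[-D,D]$. For each, let
$$\mathcal W_\vartheta=\{W:|w_r\cdot\mu_r-\vartheta_r|\le1/8\text{ for all }r\}.$$
Cycle through the nonempty sets. For each one, run MPA-K with $\theta\equiv0$ and $C=1/4$. Start at the projection of $0$ onto $\mathcal W_\vartheta$, and project onto this set after every update. Move to the next set after $16D^2+1$ mistakes.

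One of these sets contains $U$. During its runs, $|(w_y-u_y)\cdot\mu_y|\le1/4$, and $f,f'$ are $1$-Lipschitz. For $m\ge1$, (9) and (13) give
$$\Delta+\Delta'\ge C\big(m+2(w_y-u_y)\cdot\mu_y\big)-C^2\ge\frac{4m-3}{16}\ge\frac m{16}.$$
For $m=0$ there is no update. The starting point is within distance $D$ of $U$. By (11), such a run makes at most $8D^2$ expected mistakes, whatever happened before it. By Markov's inequality, it is abandoned with probability at most $1/2$. The expected number of cycles is therefore at most two. ∎

### A.6. Proof of Theorem 5

Call one execution of steps 1 and 2 an *attempt*.

**Cost of step 1.** Each trial confirms any given class with probability at least $\pi/K$. By the Chernoff bound, a block of $N=\lceil8nK/\pi\rceil$ trials gives every class $n$ confirmations with probability at least $1-Ke^{-n}\ge1/2$. So step 1 lasts at most $2N$ trials in expectation.

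**Accuracy of the centers.** The confirmed instances of class $r$ are i.i.d. with mean $\mu_r$, so $\mathbb E\|\hat\mu_r-\mu_r\|\le n^{-1/2}$. McDiarmid's inequality gives
$$\Pr\big(\|\hat\mu_r-\mu_r\|>n^{-1/2}+s\big)\le e^{-ns^2/2}.$$
Hence, with probability at least $3/4$, all $K$ errors are at most $\delta$. Condition on such estimates.

Every class occurs, so $\|u_y-u_r\|\ge1$ for all $y\ne r$. Therefore
$$K\|U\|^2\ge\sum_{y<r}\|u_y-u_r\|^2\ge\frac{K(K-1)}2,$$
which implies $\sqrt K\le2D$. The estimated centers thus have conditioning at least $\sigma-\sqrt K\delta\ge\sigma-1/(3G)\ge\sigma/2$. It follows that the functions $f,f'$ built from $\hat\theta$ are $G$-Lipschitz, and that $\hat\lambda$ is $(2/\sigma)$-Lipschitz. Since $\hat\theta_V(\hat\mu_y)=v_y\cdot\hat\mu_y$, every matrix $V$ satisfies
$$|v_y\cdot\mu_y-\hat\theta_V(\mu_y)|\le(1+2/\sigma)\,\delta\|V\|\le\tfrac12G\delta\|V\|.\tag{14}$$

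**Progress on a confirmation.** The point $\tilde x$ is within $2\delta$ of the other member of the pair. For $\|V\|\le D$, the loss $h(V;\cdot,y)$ is $\sqrt2D$-Lipschitz. Its values at these two points therefore differ by at most $2\sqrt2D\delta\le1/4$. This has two consequences:

- $h(U;\tilde x,y)\le1/4$.
- If the other member is misclassified, then $h(W;\tilde x,y)\ge3/4$, so an update occurs.

Also $\|\tilde x\|\le1+2\delta\le\sqrt2$, so $h(\cdot\,;\tilde x,y)$ is $2$-Lipschitz. By (9), every update on a confirmation makes progress at least $\frac18\cdot\frac12-\frac1{32}=\frac1{32}$.

**Progress on a pair.** Throughout step 2 we have $\|W-U\|\le2D$.

If $m=0$, then $\Delta+\Delta'\ge0$.

If $m=1$, the confirmed member makes progress at least $1/32$. By (9), the rejected member makes progress at least $-2CGD-C^2G^2/2\ge-3/128$. So $\Delta+\Delta'\ge1/128\ge C$.

If $m=2$, apply (13), the affineness of $\hat\theta$ in $x$, and (14) with $V=W-U$. This gives
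$$f(W)+f'(W)-f(U)-f'(U)\ge2-2G\delta D=\tfrac53 .$$
Since $CG^2\le1/128$, (9) yields $\Delta+\Delta'\ge\frac53C-C^2G^2\ge C$.

Thus (10) holds with $\alpha=C/2$ and $\kappa=0$. By (11), step 2 makes at most $D^2/C=128\,GD^3$ expected mistakes, however long it runs.

**Restarts.** Given accurate centers, Markov's inequality shows that a restart has probability at most $1/4$. Each attempt is therefore the last with probability at least $9/16$, regardless of earlier attempts. Hence
$$\mathbb EM_T\le2\,(2N+512\,GD^3+1),$$
which has the stated order. ∎

### A.7. Proof of Theorem 6

(a) Draw independent fair signs $s_1,\dots,s_n$. At trial $t$, use the pair $(s_te_t,1),(-s_te_t,2)$. The stream is separated by $u_1=-u_2=\sum_ts_te_t$ and $u_3=0$. Given the past and the presented instance, the label is uniform on $\{1,2\}$. So the learner makes at least $n/2$ expected mistakes.

(b) Take $\mu_r=e_r/4$, and draw independent uniform labels $y^1,\dots,y^n$. At trial $t$, use the instances $e_{K+t}/4$ and $e_{y^t}/2-e_{K+t}/4$, both labeled $y^t$. Let
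$$u_r=4e_r+4\sum_{t:\,y^t=r}e_{K+t}.$$
On both instances, the true class scores $1$ and all others score $0$. The first instance is presented with probability $1/2$ and reveals nothing about $y^t$. So the learner makes at least $n/4\ge\|U\|^2/128$ expected mistakes.

In both parts, some fixed choice of the signs or labels attains the average. ∎

### A.8. Proof of Theorem 7

**Construction.** Let $\Xi=\{\pm e_1,\dots,\pm e_{4T}\}$ and $\eta=1/(4\sqrt T)$. Draw a secret $v$ uniformly from $\Xi$. Instances have the form $\frac12(1,a,s,\zeta)$ and are of three types.

- *Common* (probability $2/3$): $a,s\in\{\pm1\}$ and $\zeta\in\Xi\setminus\{\pm v\}$ are independent and uniform. The label is $1$ if $a=1$, and $3$ otherwise.
- *Central* (probability $1/3-\eta$): $(a,s,\zeta)=(0,1,0)$. The label is $2$.
- *Rare* (probability $\eta$): $a\in\{\pm1\}$ is uniform, $s=1$ and $\zeta=av$. The label is $2$.

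The three classes are equally likely. They are symmetric about $\frac12(1,1,0,0)$, $\frac12(1,0,1,0)$ and $\frac12(1,-1,0,0)$, respectively. If $\sum_r\alpha_r=0$, then
$$\Big\|\sum_r\alpha_r\mu_r\Big\|^2=\tfrac14(\alpha_1-\alpha_3)^2+\tfrac14\alpha_2^2,\qquad\|\alpha\|^2=\tfrac12(\alpha_1-\alpha_3)^2+\tfrac32\alpha_2^2 .$$
Hence $\sigma^2=1/6$.

Take $u_1=(-2,4,0,-4v)$, $u_2=0$ and $u_3=(-2,-4,0,4v)$. The score vectors on the three classes are $(1,0,-3)$, $(-1,0,-1)$ and $(-3,0,1)$. So $U$ separates the data, and $\|U\|^2=72$.

**A reference run.** Consider a second run in which common examples draw $\zeta$ from all of $\Xi$, and every guess on a rare example is declared wrong. Couple it with the real run so that the two agree until a common example has $\zeta=\pm v$, or the learner guesses $2$ on a rare example.

In the reference run, let $\mathcal F_t$ record which of the first $t$ trials were rare, together with the examples and guesses on the other trials. It determines the confirmed list and is independent of $v$.

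Let $q_t$ be the probability, given $\mathcal F_{t-1}$, that the learner would guess $2$ on $\frac12(1,a,1,\zeta)$ with $(a,\zeta)$ uniform on $\{\pm1\}\times\Xi$. Let $\tau$ be the largest $t\le T$ with $q_1+\dots+q_t\le\sqrt T$. The event $\{t\le\tau\}$ belongs to $\mathcal F_{t-1}$.

On a rare trial, $(a,av)$ is uniform on $\{\pm1\}\times\Xi$ given $\mathcal F_{t-1}$. So trial $t$ is rare with guess $2$ with conditional probability $\eta q_t$. The coupling therefore fails by time $\tau$ with probability at most $T/(4T)+\eta\sqrt T=1/2$.

**Counting mistakes.** Let $I_t$ indicate that trial $t$ of the reference run is rare, or is common with $s=1$ and guess $2$. Its conditional mean is $p_t=\eta+q_t/3$. By the definition of $\tau$,
$$\sum_{t\le\tau}p_t\ge\min\Big\{\eta T,\ \frac{\sqrt T-1}3\Big\}=\frac{\sqrt T}4 .$$
Since $1-1/e\ge5/8$, we have $\mathbb E[e^{-I_t}\mid\mathcal F_{t-1}]\le e^{-5p_t/8}$. Hence $\mathbb E\exp\sum_{t\le\tau}(\frac58p_t-I_t)\le1$, and Markov's inequality gives
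$$\Pr\Big(\sum_{t\le\tau}I_t\le\frac{\sqrt T}8\Big)\le e^{-\sqrt T/32}\le\frac14 .$$
With probability at least $1/4$, the coupling holds through time $\tau$ and this sum exceeds $\sqrt T/8$. Every counted trial is then a mistake in the real run. Thus $\mathbb EM_T\ge\sqrt T/32$ on average over $v$, and hence for some fixed $v$. ∎

### A.9. Proof of Theorem 8

Given a real instance $x$ with unknown label $y$, put $\bar x=(x,1)/\sqrt2$. Simulate trials with the pair $(\bar x,y),(-\bar x,K+1)$ until the coin selects $\bar x$. This takes two trials on average.

On $-\bar x$ the label is known, so we can supply the feedback ourselves. On $\bar x$, pass the simulated guess to the real problem and return its feedback. If that guess is $K+1$, submit any label and report a rejection. Every real mistake is then also a simulated mistake.

The simulated stream is sign-symmetric. Define
$$u'_r=\sqrt2\,(u_r,0)\quad(r\le K),\qquad u'_{K+1}=\sqrt2\,(0,-1-\|U\|).$$
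The first $K$ classes score $u_r\cdot x$ at $\bar x$ and $-u_r\cdot x$ at $-\bar x$. These values lie in $[-\|U\|,\|U\|]$. Class $K+1$ scores $-1-\|U\|$ at $\bar x$ and $1+\|U\|$ at $-\bar x$. So $U'$ separates the simulated stream, and $\|U'\|\le2\|U\|+2$. The assumed bound holds for every horizon, so by monotone convergence it covers the whole simulation. ∎
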